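# Sample complexity of meshfree methods for elliptic interface problems with irregular interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meshfree solvers such as physics-informed neural networks (PINNs) see an interface only through samples. We study how many samples are needed when the interface is complicated. We consider $-\nabla\cdot(a\nabla u)=f$ on the unit cube, with homogeneous jump conditions, Lipschitz $f$, $C^{1,1}$ boundary data, contrast $K$, and an arbitrary interface of area at most $P$. Let $\Lambda=\log K+\log\log(1/\varepsilon)$. In each fixed dimension, a randomized algorithm reaches $L^2$ error $\varepsilon$ with $(K\varepsilon^{-1}\log P)^{O(\Lambda)}$ point evaluations and arithmetic operations. In the plane, when $K,1/\varepsilon\le\log P$ and $\Lambda$ exceeds an absolute constant, every sampling method needs $(\log P)^{\Omega(\Lambda)}$ samples, even for smooth interfaces. In this range the sample complexity is therefore $(\log P)^{\Theta(\Lambda)}$. The lower bound covers PINNs with any architecture, loss, optimizer and adaptive choice of points. The algorithm attaining the upper bound is not a PINN.

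**Keywords:** Elliptic interface problems; Sample complexity; High contrast; Neural networks; Randomized algorithms.

## 1. Introduction

Neural networks are widely used as trial functions for partial differential equations, notably in PINNs [1] and the deep Ritz method [2]. Elliptic interface problems are a natural application. A fitted mesh must follow every part of the interface, and an unfitted method must find every cut cell. A PINN only needs points in the subdomains and on the interface. One hopes that these points can be far fewer than the details of the geometry.

Wu, Zhu, Tang and Lu [3], building on [4], proved that domain-decomposed PINNs with a gradient-enhanced, Lipschitz regularized loss converge in piecewise $H^2$, under an approximation assumption on the networks. Hu and Wu [5] obtained $L^2$ rates for randomized networks when the solution is piecewise of Barron type. Both works fix a smooth interface, and their constants depend on it. Regularity theory removes the dependence on the gaps between finitely many smooth inclusions [6], but not on their number or curvature.

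Other methods treat rough coefficients directly. Hierarchical matrices [7] and numerical homogenization [8] read the whole coefficient. Heterogeneous multiscale methods [9] sample it, but rely on scale separation. Local solvers for diagonally dominant systems [10] cost a power of the condition number, hence a power of the resolution. A polylogarithmic dependence on the resolution is available on a quantum computer [11].

These results leave a basic question open: how many samples does an interface problem need, in terms of its geometry and contrast? We answer it for homogeneous jump conditions and regular data, measuring the geometry only by the area $P$ of the interface. Our contributions are as follows.

- For fixed dimension, contrast and accuracy, we solve the problem at a cost polynomial in $\log P$. The interface need not be smooth, periodic or statistically homogeneous. The degree of the polynomial is $O(\Lambda)$.
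- In the plane, for $K,1/\varepsilon\le\log P$ and large $\Lambda$, we prove that a degree of order $\Lambda$ is necessary. In particular, no PINN that accesses the geometry by sampling has a sample bound polynomial in $K$, $1/\varepsilon$ and $\log P$.

The algorithm combines repeated squaring of multiscale operators [12], random dyadic grids [13], and length-squared sampling [14, 15]. Its main step is to keep the sampling weights bounded through all the squarings.

The closest precursor of the lower bound is the work of Zhan, Kimmel and Hassidim [16] on Boolean trees, which Jeffery and Kimmel [17] related to planar resistor networks. That construction gains a factor logarithmic in the depth at each level of nesting. Ours uses the Wright–Fisher resampling process and gains a power of the depth, as is needed to match the upper bound. We also use the simulation idea of [18] and the classical theory of laminates [19].

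Section 2 fixes the setting, and Section 3 defines sampling methods. Section 4 states the results. Section 5 constructs the hard interfaces, Section 6 contains the proofs, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

Let $\Omega=(0,1)^d$ with $d\ge2$. Positive constants $c,C$ depend only on $d$. The symbol $\|\cdot\|$ denotes the $L^2(\Omega)$ norm, the Euclidean norm or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Throughout,
$$K\ge2,\qquad P\ge3,\qquad 0<\varepsilon\le\tfrac1{100},\qquad \Lambda=\log K+\log\log(1/\varepsilon).$$

### 2.2. Multilevel bases

Let $V_l$ be the space of continuous piecewise multilinear functions on the grid of width $2^{-l}$ that vanish on $\partial\Omega$. Tensor products of hat functions and linear prewavelets give an explicit family $\{\psi_\lambda\}$ with the following standard properties [20, 21].

- The functions of level at most $l$ form a basis of $V_l$.
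- A function of level $l$ is supported in a cube of side $C2^{-l}$ and satisfies $|\nabla\psi_\lambda|\le C2^{ld/2}$. Each point lies in at most $C$ supports per level.
- For all coefficient vectors,
$$c\sum_\lambda c_\lambda^2\le\Big\|\sum_\lambda c_\lambda\nabla\psi_\lambda\Big\|^2\le\sum_\lambda c_\lambda^2.\tag{1}$$

### 2.3. Elliptic interface problems

Let an interface $\Gamma$ divide $\Omega$ into phases $\Omega_1$ and $\Omega_2$, which need not be connected. We consider
$$
\begin{aligned}
-\nabla\cdot(a\nabla u)&=f&&\text{in }\Omega_1\cup\Omega_2,\\
[\![u]\!]=[\![a\nabla u\cdot\mathbf n]\!]&=0&&\text{on }\Gamma,\\
u&=g&&\text{on }\partial\Omega .
\end{aligned}\tag{2}
$$
The solution is understood weakly: $u-g\in H_0^1(\Omega)$ and $\int a\nabla u\cdot\nabla v=\int fv$ for all $v\in H^1_0(\Omega)$. The problem is *two-phase* if $a=K$ in $\Omega_1$ and $a=1$ in $\Omega_2$.

## 3. Neural network methods as sampling methods

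The method of [3] assigns a network to each phase. It penalizes the residuals of (2) at points of $\Omega_1$, $\Omega_2$, $\Gamma$ and $\partial\Omega$, together with tangential derivatives of the boundary and interface residuals. In its implementation, the Lipschitz regularizer is evaluated at the same points. Thus the geometry enters only through the points and the shape of $\Gamma$ near them.

For two-phase problems with smooth interfaces, we allow two kinds of *observation*.

1. Choose $x\in\Omega$, and receive $a(x)$ and the connected components of $\Gamma$ nearest to $x$. This provides the signed distance, projections, normals and local charts.
2. Receive a uniformly distributed point of $\Omega_1$, $\Omega_2$ or $\Gamma$.

A *sampling method* knows $f,g,K,P,\varepsilon$, makes observations, and returns a function $\hat u$. It may be randomized and adaptive, and its computations are unrestricted. A PINN with $m$ uniformly drawn or adaptively placed points uses at most $2m$ observations, however it is trained. A method that analyzes a formula for the whole geometry is outside this model.

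## 4. Main results

**Assumption 4.1 (Coefficient and data).** The coefficient satisfies $1\le a\le K$ and has total variation at most $KP$ in $\Omega$. The function $f$ and its first derivatives, and $g$ and its derivatives up to order two, are bounded by $2$.

The condition on $a$ holds for every two-phase problem whose interface has area at most $P$. It also allows several phases and coefficients that vary within a phase.

**Theorem 4.1 (Upper bound).** Under Assumption 4.1, a randomized algorithm draws a seed that defines a function $\hat u$ and a vector field $E$ such that, with probability at least $0.9$,
$$\|u-\hat u\|\le\varepsilon,\qquad\|\nabla u-E\|\le\varepsilon .$$
The difference $\hat u-g$ is a trigonometric polynomial. Computing all its coefficients, or evaluating $E$ at one point, takes at most
$$\Big(\frac{K\log P}{\varepsilon}\Big)^{C\Lambda}$$
point evaluations of $a,f,\nabla g$ and real operations.

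Real operations include arithmetic, comparisons, square roots, sines and drawing uniform random numbers.

**Theorem 4.2 (Lower bound).** There is an absolute constant $\Lambda_0$ with the following property. Let $d=2$, $f=0$ and $g=x_1^2-x_2^2$, and suppose that
$$\max\{K,1/\varepsilon\}\le\log P,\qquad\Lambda\ge\Lambda_0.\tag{3}$$
Consider the two-phase problems in which $\Omega_1$ is a finite union of disjoint smooth convex inclusions, compactly contained in $\Omega$. Require the length and curvature of $\Gamma$ to be at most $P$, and the distances between inclusions to be at least $1/P$.

If a sampling method achieves $\|u-\hat u\|\le\varepsilon$ with probability at least $2/3$ on each such problem, then on one of them its expected number of observations is at least $(\log P)^{\Lambda/14}$.

Let $m(P,K,\varepsilon)$ be the least worst-case expected number of observations giving $L^2$ error $\varepsilon$ with probability $2/3$. The worst case is taken over planar two-phase problems with smooth interfaces of length at most $P$ and data as in Assumption 4.1. The two theorems give the following.

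**Corollary 4.3.** Under (3),
$$(\log P)^{\Lambda/14}\le m(P,K,\varepsilon)\le(\log P)^{C\Lambda}.$$

**Remark 1.** A planar interface of length $P$ can have of order $P^2$ components, each of which a fitted mesh must resolve. For fixed $K$ and $\varepsilon$, Theorem 4.1 is exponentially cheaper.

**Remark 2.** Theorem 4.2 rules out a sample bound polynomial in $K$, $1/\varepsilon$ and $\log P$ in two ways. One may fix $\varepsilon=1/100$ and take $K=\log P$, or fix $K=2$ and take $\varepsilon=1/\log P$.

## 5. A family of hard interfaces

Here $d=2$, and a *medium* is a function $\Omega\to\{1,K\}$. The construction depends on a large even integer $q$, positive integers $k,R$, and a small $\theta>0$. Set
$$N=q^5,\quad n=q^7,\quad H=k(2n+2)+1,\quad B=2\lceil(n/\theta)^3\rceil,\quad L=\lceil4K^2/\theta\rceil .$$

### 5.1. Pixels and laminates

A *pixel* is a medium equal to $K$ on one inclusion and to $1$ elsewhere. In the *low* pixel the inclusion is a centered disk of area $\theta$. In the *high* pixel it is a square with smoothly rounded corners. Its complement has area between $c\theta$ and $\theta$, its distance to $\partial\Omega$ is at least $c\theta$, and its curvature is at most $C/\theta$.

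To form the *laminate in direction $i\in\{1,2\}$* of media $a^1,\dots,a^B$, divide $\Omega$ into $(LB)^2$ equal squares. A square whose position along the $x_i$ axis is congruent to $r$ modulo $B$ receives a scaled copy of $a^r$.

### 5.2. Random labels

Take a $B$-ary tree of depth $2n+2$. Odd depths have direction $1$, and positive even depths have direction $2$. Each node carries a *population*, which is a list of $N$ labels from $\{1,2\}$. The root has $N/2$ of each label.

For a given $i\in\{1,2\}$, generate the other populations as follows.

- A node whose depth has direction different from $i$ copies its parent's population.
- A node $v$ whose depth has direction $i$ draws an independent uniformly random map $\pi_v$ of $\{1,\dots,N\}$ into itself. Its member $r$ inherits the label of member $\pi_v(r)$ of its parent.
- At the last such depth, $2n+i$, the map $\pi_v$ is instead a uniformly random constant map.

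Every leaf then has a single label. Let $\rho_v$ be the fraction of label $1$ at $v$. Call the outcome *balanced* if, at every internal node $v$, the mean of $\rho$ over the children is within $\theta$ of $\rho_v$. Let $\mu_i$ be the law of the string of leaf labels, conditioned on balance.

### 5.3. The interface

Choose a *hidden label* uniformly from $\{1,2\}$. Repeat the following step $k$ times: replace every current label $i$ by an independent string with law $\mu_i$. This produces a tree of depth $k(2n+2)$ with labelled leaves.

To a leaf with label $i$, assign the laminate in direction $i$ of $B$ alternating low and high pixels. To every other node, assign the laminate of its children's media, in the direction of the children's depth. Finally, tile $\Omega$ with $R^2$ copies of the root medium.

The result is a grid of pixels of side $h_0=R^{-1}(LB)^{-H}$. The type of each pixel is determined by its position and one leaf label.

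## 6. Proofs

### 6.1. The upper bound

We first show how to compute high powers of a matrix that is too large to read. Its indices are the leaves $\mathcal L=\{0,1\}^D$ of a binary tree. We identify a node with its set of leaves.

For a leaf $x$ and $1\le l\le D$, let $\gamma_l(x)$ be the sibling of its ancestor at depth $l$. Put $\gamma_{D+1}(x)=\{x\}$. These sets partition $\mathcal L$.

A *block* of level $l\le D$ is a product $\alpha\times\beta$ of two siblings at depth $l$. The blocks of level $D+1$ are the diagonal entries. The blocks partition $\mathcal L^2$. A *rectangle* is a product of two nodes that is contained in a block.

Let $1_\nu$ be the coordinate projection onto a node $\nu$, and define
$$\kappa(X)=\max_\nu\|X1_\nu-1_\nu X\|_F,\qquad b(X)=\max_{\text{blocks}}\|X|_{\text{block}}\|_F .$$
Blocks of one level have disjoint rows and disjoint columns, and $\nu\times\nu^c$ meets at most $D$ blocks. Together with the product rule for commutators, this gives
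$$\|X\|,\ \kappa(X)\le(D+1)\,b(X),\qquad b(X)\le\max\{\kappa(X),\|X\|\},\qquad\kappa(X^2)\le2\|X\|\kappa(X).\tag{4}$$

A *table for $X$ with bound $M$* consists of a positive weight $W$ on $\mathcal L^2$ and two deterministic procedures. Writing $W(\alpha,\beta)$ for the sum of $W$ over $\alpha\times\beta$, we require
$$X(x,y)^2\le W(x,y),\qquad 1\le W(\alpha,\beta)\le M\quad\text{for every block }\alpha\times\beta .$$
The first procedure returns any entry of $X$. The second returns, for any rectangle, a number $\widehat W(\alpha,\beta)$ within a factor $e^{1/D}$ of $W(\alpha,\beta)$.

A table permits sampling by *descent*. Given a rectangle $\alpha\times\beta$, walk down from $\alpha$, choosing each child $\gamma$ with probability proportional to $\widehat W(\gamma,\beta)$. The probability of visiting a given node $\gamma\subset\alpha$ can be computed with $2D$ calls, and it is at least
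$$e^{-2}\,W(\gamma,\beta)/W(\alpha,\beta).\tag{5}$$
We can descend in the second factor in the same way.

**Lemma 6.1.** Suppose that $X$ has a table with bound $M$, and let $0<\xi<1/2$. With probability at least $1-\xi$, a random seed defines a matrix $X'$ with
$$\|X'-X^2\|\le\xi,\qquad\kappa(X'-X^2)\le\xi,$$
and a table for $X'$ with bound $b(X')^2+C$. Each call to the new table uses at most $(DM/\xi)^C$ operations and calls to the old table.

*Proof.* **Step 1: a majorant.** Let $\mathcal P(x,y)$ be the partition of $\mathcal L$ into $\{x\}$, $\{y\}$ and the maximal nodes containing neither leaf. It has at most $2D+2$ parts. Define the computable quantity
$$U(x,y)=\sum_{\gamma\in\mathcal P(x,y)}\widehat W(x,\gamma)\,\widehat W(\gamma,y).$$

Let $\alpha,\beta$ be disjoint nodes, with $x\in\alpha$ and $y\in\beta$. The parts of $\mathcal P(x,y)$ are of three kinds:

1. the maximal nodes disjoint from $\alpha\cup\beta$, which do not depend on $x,y$;
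2. the nodes $\gamma_l(x)$ with $l>\operatorname{depth}\alpha$;
3. the nodes $\gamma_l(y)$ with $l>\operatorname{depth}\beta$.

Accordingly, $U$ is a sum of $O(D)$ terms on $\alpha\times\beta$. Up to a constant factor, a term of the first kind has total mass $W(\alpha,\gamma)W(\gamma,\beta)\le M^2$. A term of the second kind has total mass
$$\sum_{\gamma'\times\gamma}W(\gamma',\gamma)\,W(\gamma,\beta),$$
where $\gamma'\times\gamma$ runs over the level $l$ blocks inside $\alpha\times\alpha$. This sum lies between $W(\alpha,\beta)$ and $MW(\alpha,\beta)$. The third kind is symmetric. Hence
$$c\,W(\alpha,\beta)\le U(\alpha,\beta)\le CDM^2.\tag{6}$$
The upper bound also holds on diagonal blocks, directly from the definition.

**Step 2: the entries.** For each $\gamma\in\mathcal P(x,y)$, estimate $\sum_{z\in\gamma}X(x,z)X(z,y)$ by importance sampling. Draw $z$ from the equal mixture of the descents in $\{x\}\times\gamma$ and $\gamma\times\{y\}$. By (5) and the arithmetic–geometric mean inequality, its probability satisfies
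$$p(z)\ge e^{-2}\Big(\frac{W(x,z)W(z,y)}{W(x,\gamma)W(\gamma,y)}\Big)^{1/2}.$$
The unbiased estimator $X(x,z)X(z,y)/p(z)$ is therefore bounded by $e^2(W(x,\gamma)W(\gamma,y))^{1/2}$.

Put $\zeta=c\xi/(D^2M)$. By Hoeffding's inequality, the mean of $(DM/\xi)^C$ samples has error at most $\zeta(W(x,\gamma)W(\gamma,y))^{1/2}$, except with probability $\xi8^{-D-2}$. Use the same list of uniform random numbers for all $(x,y,\gamma)$. By a union bound, all these estimates are accurate with probability at least $1-\xi/2$.

Fix such a list, and let $X'(x,y)$ be the sum of the estimates. The Cauchy–Schwarz inequality gives
$$|X'(x,y)-(X^2)(x,y)|^2\le C\zeta^2D\,U(x,y),\qquad X'(x,y)^2\le CD\,U(x,y).$$
By (6), $b(X'-X^2)\le C\zeta DM$. Both error bounds of the lemma now follow from (4).

**Step 3: the new weight.** Set
$$V(x,y)=X'(x,y)^2+\frac{U(x,y)}{DM^2}.$$
Let $W'$ be $V$ plus the uniform weight of total mass one on each block. By (6), the mass of $W'$ on a block lies between $1$ and $b(X')^2+C$. Moreover, $V$ is computable pointwise, and
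$$U/(DM^2)\le V\le CD\,U.\tag{7}$$

It remains to estimate $V(\alpha,\beta)$ for disjoint nodes $\alpha,\beta$. Choose one of the $O(D)$ terms of Step 1 uniformly at random, and draw $(x,y)$ as follows.

- For a term of the first kind, descend to $x$ in $\alpha\times\gamma$ and to $y$ in $\gamma\times\beta$.
- For a term of the second kind, descend in $\alpha\times\beta$ to a node $\gamma\subset\alpha$ of depth $\min\{l,D\}$. Let $\gamma'\times\gamma$ be the corresponding level $l$ block. Descend to $x$ in $\gamma'\times\gamma$ and to $y$ in $\gamma\times\beta$.
- Treat the third kind symmetrically.

In the second case $\gamma=\gamma_l(x)$ is determined by $x$ and $l$. So the probability of $(x,y)$ is computable, and by (5) it is at least
$$c\,\frac{W(x,\gamma)W(\gamma,y)}{M\,W(\alpha,\beta)}.$$
In the first case the same bound holds with denominator $W(\alpha,\gamma)W(\gamma,\beta)\le CU(\alpha,\beta)$. Using (6), the computable mixture probability thus satisfies
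$$p(x,y)\ge\frac{c\,U(x,y)}{DM\,U(\alpha,\beta)}.$$

By (7), $0\le V/p\le CD^3M^3\,V(\alpha,\beta)$. Hoeffding's inequality with a second shared list of random numbers gives relative error at most $1/(2D)$ for all rectangles, with probability at least $1-\xi/2$. The uniform part of $W'$ is summed exactly. ∎

**Lemma 6.2.** Let $A\ge1$. Suppose that $\|T\|\le1$ and that $|T(x,y)|\le A/|\alpha|$ on every block $\alpha\times\beta$. Let $r$ be a vector with $|r_x|\le2^{-D/2}$, let $J\ge1$, and let $0<\eta<1/2$. With probability at least $0.99$, a random seed defines a vector $z$ with
$$\|z-T^{2^J}r\|\le\eta .$$
Any entry of $z$ can be computed with $(2^JAD/\eta)^{CJ}$ operations and evaluations of entries of $T$ and $r$.

*Proof.* The weight $A^2/|\alpha|^2$ on each block gives a table for $X_0=T$ with bound $A^2$. By (4), $\kappa(T)\le(D+1)A$.

Apply Lemma 6.1 repeatedly, with $\xi=\eta3^{-J}/200$, to obtain $X_1,\dots,X_J$. The errors $e_j=\|X_j-T^{2^j}\|$ satisfy $e_{j+1}\le e_j(2+e_j)+\xi$. Hence $e_j\le3^j\xi$ and $\|X_j\|\le2$. By (4),
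$$\kappa(X_{j+1})\le4\kappa(X_j)+1,\qquad\text{so}\qquad\kappa(X_j)\le5^j(D+1)A .$$
All the tables therefore have the common bound $M=C\,25^JD^2A^2$. A call to the last table costs $(DM/\xi)^{CJ}$.

Let $W$ be the last weight. For $\gamma=\gamma_l(x)$, estimate $\sum_{y\in\gamma}X_J(x,y)r_y$ as in Step 2 above, mixing descent with the uniform law on $\gamma$. With $(D/\zeta)^C$ shared samples and probability at least $0.995$, every error is at most $\zeta(W(x,\gamma)|\gamma|2^{-D})^{1/2}$. Let $z_x$ be the sum of these estimates over $l$. Then
$$\|z-X_Jr\|^2\le(D+1)\zeta^2\sum_{\text{blocks }\alpha\times\gamma}W(\alpha,\gamma)\,|\gamma|\,2^{-D}\le(D+1)^2\zeta^2M .$$
Take $\zeta=\eta/(2(D+1)\sqrt M)$. ∎

The next lemma is a quantitative form of Meyers' estimate [22], used for perturbations as in [23]. Put $\Phi=-\mathbf e_1\int_0^{x_1}f$, so that $\int fv=\int\Phi\cdot\nabla v$ for $v\in H_0^1(\Omega)$.

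**Lemma 6.3.** Let $1\le a'\le K$, and let $u'$ solve the problem with coefficient $a'$ and the same data. Then $\|\nabla u\|\le CK$ and
$$\|\nabla(u-u')\|\le CK^2\big(\|a-a'\|_{L^1}/K\big)^{c/K}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$. By odd reflection and the boundedness of the periodic Riesz transforms, $\Pi$ is bounded on $L^4$. By Riesz–Thorin interpolation, its norm on $L^p$ is at most $1+1/(2K)$ when $1/p=1/2-c/K$.

The function $w=u-g$ satisfies
$$\nabla w=\Pi\big((1-a/K)\nabla w+(\Phi-a\nabla g)/K\big).$$
This is a contraction in $L^p$ with ratio at most $1-1/(2K)$. Hence $\|\nabla u\|_{L^p}\le CK$. The energy estimate $\|\nabla(u-u')\|\le\|(a-a')\nabla u\|$ and Hölder's inequality finish the proof. ∎

*Proof of Theorem 4.1.* Let $\delta=\varepsilon/(C_0K)$ with $C_0$ large. By Lemma 6.3, there is $\sigma\in(0,1)$ with $\log(1/\sigma)\le CK\log(K/\delta)$ such that
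$$\|a-a'\|_{L^1}\le K\sigma\quad\Longrightarrow\quad\|\nabla(u-u')\|\le\delta.\tag{8}$$

**Step 1: a fine grid, which is never stored.** Reflect $a$ evenly and mollify it at scale $\tau=c\sigma/P$. The result $a_\tau$ satisfies the hypothesis of (8), and $|\nabla a_\tau|\le CK/\tau$. The corresponding solution obeys
$$-\Delta u_\tau=(f+\nabla a_\tau\cdot\nabla u_\tau)/a_\tau .$$
Regularity on the cube gives $\|u_\tau-g\|_{H^2}\le CK^2/\tau$.

Let $h=2^{-n}$ be the largest dyadic number below $c\delta\tau/K^2$. Then
$$n\le C\big(\log P+K\log(K/\varepsilon)\big),$$
and some $w_h\in V_n$ satisfies $\|\nabla(u-g-w_h)\|\le2\delta$.

Choose one uniformly random offset in $[0,h)^d$. On each cell, let $\tilde a$ be the value of $a$ at that offset from its corner. Poincaré's inequality for functions of bounded variation gives $\mathbb E\|a-\tilde a\|_{L^1}\le ChKP$. So (8) applies to $\tilde a$ with probability at least $0.97$.

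**Step 2: a random tree.** Add a uniformly random shift, modulo $2^n$, to the integer coordinates of the cells. A *tree cube* of level $l$ consists of the cells whose shifted coordinates share their first $l$ binary digits.

Choose $s$ so that $2^s$ is a sufficiently large constant multiple of $K^2/\delta^2$. Call $\psi_\lambda$ of level $l\le n$ *good* if its support lies in one tree cube of level $\max\{l-s,0\}$. Each basis function fails to be good with probability at most $C2^{-s}$. Since $\|\nabla w_h\|\le CK$, inequality (1) and Markov's inequality show that, with probability at least $0.97$, deleting the other basis functions changes $\nabla w_h$ by at most $\delta$.

Choose cellwise constant fields $e$ and $\tilde\Phi$ that are uniformly within $C\delta$ of $\nabla g$ and $\Phi$. A value of $\tilde\Phi$ is obtained from a Riemann sum with $O(1/\delta)$ terms. Let $y_*$ be the gradient of the Galerkin solution in the span of the good functions, defined by
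$$\int\big(\tilde a(e+y_*)-\tilde\Phi\big)\cdot\nabla\psi_\lambda=0\quad\text{for all good }\psi_\lambda .$$
By (8), Céa's lemma and the energy estimate for the change of data,
$$\|\nabla u-e-y_*\|\le CK\delta.\tag{9}$$

**Step 3: the iteration matrix.** Represent a cellwise multilinear vector field by its components at the $2^d$ Gauss points of each cell, multiplied by $(h/2)^{d/2}$. This representation is an isometry. Pad it with zeros to $4^d$ coordinates per cell. Interleaving the binary digits of the shifted cell coordinates identifies all coordinates with $\{0,1\}^D$, where $D=nd+2d$. Tree cubes are then nodes.

Let $F$ be the matrix whose columns represent the good $\nabla\psi_\lambda$. Regard $\tilde a$ as a diagonal matrix, and put
$$T=I-K^{-1}\tilde a^{1/2}FF^{\mathsf T}\tilde a^{1/2},\qquad r=\tilde a^{-1/2}(\tilde ae-\tilde\Phi).$$
By (1), the spectrum of $T$ on the range of $\tilde a^{1/2}F$ lies in $[0,1-c/K]$. On the orthogonal complement, $T$ is the identity. The Galerkin equations say that $r+\tilde a^{1/2}y_*$ is the projection of $r$ onto this complement. Since $|r_x|\le C\sqrt K\,2^{-D/2}$, there is $J\le C\Lambda$ with $2^J\le CK\log(K/\delta)$ and
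$$\|T^{2^J}r-r-\tilde a^{1/2}y_*\|\le\delta.\tag{10}$$

Let $(x,y)$ lie in an off-diagonal block $\alpha\times\beta$. Level $l$ contributes at most $C2^{(l-n)d}$ to $|(FF^{\mathsf T})(x,y)|$. By goodness, it contributes only if $|\alpha|\le C2^{(n-l+s)d}$. Summing the geometric series gives
$$|T(x,y)|\le C2^{sd}/|\alpha| .$$
Diagonal entries are bounded by one.

Lemma 6.2 therefore applies, after rescaling $r$, with $A=C2^{sd}\le(K/\varepsilon)^C$. An entry of $T$ or $r$ costs $(D/\delta)^C$ operations and evaluations. With probability at least $0.99$ we obtain $z$ with $\|z-T^{2^J}r\|\le\delta$, at cost $(K\varepsilon^{-1}\log P)^{C\Lambda}$ per entry.

Let $E$ be the field represented by $e+\tilde a^{-1/2}(z-r)$, with the padding discarded. By (9) and (10), $\|E-\nabla u\|\le CK\delta\le\varepsilon/2$.

**Step 4: the function.** Let $\phi_j$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j$. Then
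$$\langle u-g,\phi_j\rangle=\lambda_j^{-1}\langle\nabla u-\nabla g,\nabla\phi_j\rangle .$$
Keeping the $O((K/\delta)^d)$ modes with $\lambda_j\le CK^2/\delta^2$ causes an error of at most $\delta$. Replacing $\nabla u$ by $E$ adds at most $\varepsilon/2$, by Bessel's inequality.

Estimate the resulting integrals by uniform Monte Carlo sampling. Each integrand has variance at most $CK^2$. Hence $(K/\delta)^C$ evaluations of $E$ give a total sampling error of at most $\delta$, with probability at least $0.97$. This defines $\hat u$. The four failure probabilities sum to $0.1$. ∎

### 6.2. The lower bound

We return to the notation of Section 5. We first show that the hidden label is hard to read, and then that the solution reveals it.

**Lemma 6.4.** Let $q$ be sufficiently large. For any adaptive procedure that reads at most $q$ labels, the laws of its answers under $\mu_1$ and $\mu_2$ have total variation distance at most $1/(2q^2)$.

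*Proof.* **Step 1: removing the conditioning.** Given the population at $v$, the values of $\rho$ at its children are independent, lie in $[0,1]$, and have mean $\rho_v$. By Hoeffding's inequality, balance fails with probability at most $2B^{2n+2}e^{-2B\theta^2}\le e^{-n}$. We may use the unconditioned laws at a total cost of $2e^{-n}$.

**Step 2: mixed populations are not found at depth $2n$.** Call a population *mixed* if it contains both labels. One resampling multiplies $\mathbb E[\rho(1-\rho)]$ by $1-1/N$, and a mixed population has $\rho(1-\rho)\ge1/(2N)$. So any population is still mixed after $t=q^6$ further resamplings with probability at most $Ne^{-t/N}=q^5e^{-q}$.

With each query, reveal the populations on its path down to depth $2n$. Once a new path leaves the revealed subtree, its maps are fresh and independent. Descendants of an unmixed population are unmixed.

Consider the largest number of resamplings on the path to a revealed mixed node. Except with probability $q^6e^{-q}$, it increases by less than $t$ at each query, and so stays below $qt=n$. In that case no queried leaf has a mixed ancestor at depth $2n$.

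At a further total cost of $2q^6e^{-q}$, we may therefore change the answers as follows. Every node $w$ at depth $2n$ picks an independent uniform member $I_w$. All queries below $w$ return the label of that member.

**Step 3: comparing the two laws.** Write $w|_l$ for the ancestor of $w$ at depth $l$. For the law with index $i$, the answer is the label of root member $r_0$, where
$$r_n=I_w,\qquad r_{j-1}=\pi_{w|_{2j-2+i}}(r_j)\quad(j=n,\dots,1).$$
Generate each random value when it is first needed. Values of the maps are indexed by the keys $(w|_{2j-1},r_j)$ if $i=1$, and by $(w|_{2j},r_j)$ if $i=2$.

The two processes can be coupled identically until a key is new for $i=2$ but old for $i=1$. At that moment some earlier query $w'$ has the same $r_j$, and
$$w'|_{2j-1}=w|_{2j-1},\qquad w'|_{2j}\ne w|_{2j}.\tag{11}$$
Moreover, $r_j$ has just been drawn afresh. Otherwise an earlier query would have had the same $w|_{2j}$ and the same $r_j$, and the key would also be old for $i=2$.

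For each pair of queries, at most one $j$ satisfies (11). A fresh index equals a specified earlier one with probability $1/N$. The coupling thus fails with probability at most $q^2/N=q^{-3}$. The three errors sum to less than $1/(2q^2)$ for large $q$. ∎

The next argument follows the idea of [18].

**Lemma 6.5.** A procedure that identifies the hidden label with probability at least $2/3$ reads at least $\frac13(q/2)^k$ leaf labels in expectation.

*Proof.* We simulate the last of the $k$ replacement steps, with access only to the labels that it replaces.

When a string is queried, compute the two conditional laws of the answer under $\mu_1$ and $\mu_2$, given the earlier answers from that string. On histories of probability zero, choose these laws arbitrarily. Draw a pair of answers from a maximal coupling. If they agree, return the common answer. Otherwise read and remember the parent label, and return the corresponding answer. The simulated answers have exactly the correct law.

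Fix one string. Condition on all parent labels, on the procedure's own randomness, and on the randomness used for the other strings. The queries to this string then follow a deterministic adaptive rule, and it is determined whether the string is queried at all.

At each of the first $q$ queries, the probability of disagreement is the expected distance between the two conditional laws. By the triangle inequality, this is at most twice the distance in Lemma 6.4, hence at most $q^{-2}$. If $Z$ is the number of queries to the string, its parent label is therefore read with probability at most
$$q^{-1}\,\mathbb P(Z\ge1)+\mathbb P(Z>q)\le(2/q)\,\mathbb EZ .$$

Sum over the strings and repeat the simulation $k$ times. A procedure with $m$ expected reads becomes one that reads the hidden label with probability $p\le(2/q)^km$. Its success probability is at most $(1+p)/2$, so $p\ge1/3$. ∎

For $b:\Omega\to[1,K]$ and $p\in\mathbb R^2$, set
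$$\nu(b;p)=\min\Big\{\int_\Omega b|\nabla v|^2:\ v-p\cdot x\in H_0^1(\Omega)\Big\}.$$
Let $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$ have entries in $[1,K]$, and put $\Sigma^\dagger=\operatorname{diag}(K/\sigma_2,K/\sigma_1)$. For $t\ge1$, call a medium $a$ a *$t$-model of $\Sigma$* if
$$\nu(a;p)\le t\,p\cdot\Sigma p,\qquad\nu(K/a;p)\le t\,p\cdot\Sigma^\dagger p\qquad\text{for all }p .$$
Affine test functions show that the low and high pixels are $(1+K\theta)$-models of $I$ and $KI$, respectively.

Let $i'$ be the direction other than $i$. The *$i$-mean* of diagonal matrices is obtained by taking the harmonic mean of their $i$-th entries and the arithmetic mean of their $i'$-th entries.

**Lemma 6.6.** If $a^r$ is a $t$-model of $\Sigma^r$ for $r=1,\dots,B$, then their laminate in direction $i$ is a $t(1+K\theta)$-model of the $i$-mean $\Sigma$ of the $\Sigma^r$.

*Proof.* Let $\varphi(x_i)$ be continuous and piecewise linear, with $\varphi(0)=0$ and slope $\sigma_i/\sigma_i^r$ on the squares filled with $a^r$. The slopes lie in $(0,K]$ and have mean one. Hence $\varphi(1)=1$ and $|\varphi-x_i|\le1/L$.

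Let $\chi(x_{i'})=\min\{1,Lx_{i'},L(1-x_{i'})\}$, and set
$$v=p\cdot x+p_i\,\chi(x_{i'})\big(\varphi(x_i)-x_i\big).$$
On the two strips where $\chi<1$, we have $|\nabla v|^2\le2K^2|p|^2$. They contribute at most $4K^3|p|^2/L\le K\theta\,p\cdot\Sigma p$ to the energy.

On every remaining square $v$ is affine. Replace it there by the minimizer with the same boundary values. These squares contribute at most
$$\frac tB\sum_{r=1}^B\Big(\frac{\sigma_i^2}{\sigma_i^r}\,p_i^2+\sigma_{i'}^r\,p_{i'}^2\Big)=t\,p\cdot\Sigma p .$$
The same argument applies to $K/a$, because the $i$-mean of the $(\Sigma^r)^\dagger$ is $\Sigma^\dagger$. ∎

**Lemma 6.7.** Tile $\Omega$ with $R^2$ copies of a $(1+\eta)$-model of $\Sigma$, where $0\le\eta\le1$. Let $u$ solve (2) with $f=0$ and $g=x_1^2-x_2^2$. Let $u_\Sigma$ solve $\nabla\cdot(\Sigma\nabla u_\Sigma)=0$ with the same boundary values. Then
$$\|u-u_\Sigma\|\le CK^2\big(\sqrt\eta+1/R\big).$$

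*Proof.* Expansion in sine series gives $\|u_\Sigma\|_{H^2}\le CK$. On a tile $Q$, let $p_Q$ be the mean of $\nabla u_\Sigma$.

The two model inequalities give $\phi_Q,\omega_Q\in H_0^1(Q)$ such that the fields
$$e_Q=p_Q+\nabla\phi_Q,\qquad j_Q=\Sigma p_Q+\nabla^\perp\omega_Q$$
satisfy
$$\int_Qa|e_Q|^2,\ \int_Qa^{-1}|j_Q|^2\ \le\ (1+\eta)\,|Q|\,p_Q\cdot\Sigma p_Q .$$
Here $\nabla^\perp$ is the gradient rotated by a right angle. Since $\int_Qe_Q\cdot j_Q=|Q|\,p_Q\cdot\Sigma p_Q$, we obtain
$$\int_Qa^{-1}|j_Q-ae_Q|^2\le2\eta K|Q||p_Q|^2 .$$

Put $v=u_\Sigma+\sum_Q\phi_Q$ and $j=\Sigma\nabla u_\Sigma+\sum_Q\nabla^\perp\omega_Q$. Then $v-u\in H_0^1(\Omega)$ and $j$ is divergence free. As in the Prager–Synge estimate [24],
$$\int a|\nabla(v-u)|^2=\int(a\nabla v-j)\cdot\nabla(v-u).$$
Applying Poincaré's inequality to $\nabla u_\Sigma-p_Q$ on each tile yields
$$\|\nabla(v-u)\|\le\|a^{-1/2}(j-a\nabla v)\|\le\sqrt{2\eta K}\,\|\nabla u_\Sigma\|+\frac{CK}{R}\|u_\Sigma\|_{H^2}.$$
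Finally, $\|v-u_\Sigma\|\le CR^{-1}\|\sum_Q\nabla\phi_Q\|\le CK^{3/2}/R$. ∎

*Proof of Theorem 4.2.* By (3), taking $\Lambda_0$ large forces $P$ to be large. Let $q$ be the largest even integer not exceeding $(\log P)^{1/8}$. With $C_0$ large, choose
$$k=\Big\lfloor\log_2\big(\sqrt K\log\tfrac1\varepsilon\big)\Big\rfloor-4,\qquad R=\Big\lceil\frac{C_0K^2}\varepsilon\Big\rceil,\qquad\eta=R^{-2},\qquad\theta=\frac\eta{8KH}.$$
Then $0.72\Lambda-5\le k\le C\log\log P$. Each of $R,1/\theta,B,L$ is at most $(\log P)^C$.

**Step 1: the interface is admissible.** Its length is at most $4/h_0$, its curvature is at most $C/(\theta h_0)$, and its gaps are at least $c\theta h_0$. These meet the requirements because
$$\log\frac C{\theta h_0}\le CH\log\log P\le C(\log P)^{7/8}(\log\log P)^2\le\log P .$$

**Step 2: the effective coefficient.** Let $\tanh\vartheta=K^{-1/2}$, so that $\vartheta\le2/\sqrt K$. Define
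$$\sigma_j^-=\sqrt K\tanh(2^j\vartheta),\qquad\sigma_j^+=\sqrt K\coth(2^j\vartheta).$$
Then $(\sigma_0^-,\sigma_0^+)=(1,K)$, and $\sigma_{j+1}^-$ and $\sigma_{j+1}^+$ are the harmonic and arithmetic means of $\sigma_j^-$ and $\sigma_j^+$. Put
$$\Sigma_{1,j}=\operatorname{diag}(\sigma_j^-,\sigma_j^+),\qquad\Sigma_{2,j}=\operatorname{diag}(\sigma_j^+,\sigma_j^-).$$
By Lemma 6.6, the medium at a leaf with label $i$ is a model of $\Sigma_{i,1}$.

Consider the tree that replaces one label $i$. Suppose that its leaves with labels $1$ and $2$ carry models of $\Sigma_{1,j}$ and $\Sigma_{2,j}$. Let $S(\rho)$ be the $i$-mean of these two matrices with weights $\rho$ and $1-\rho$. We claim that each node $v$ carries a model of $S(\rho_v)$, with a loss of at most a factor $(1+K\theta)^2$ per level.

At a copying depth all children model the same matrix, so Lemma 6.6 applies directly. At a resampling depth the laminate has direction $i$. It therefore models $S(\bar\rho)$, where $\bar\rho$ is the mean of $\rho$ over the children. Balance gives $|\bar\rho-\rho_v|\le\theta$, so the entries of $S(\bar\rho)$ and $S(\rho_v)$ differ by a factor of at most $1+K\theta$. This proves the claim. At the root we have $S(1/2)=\Sigma_{i,j+1}$.

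Since $(1+K\theta)^{2H+1}\le1+\eta$, the final root medium is a $(1+\eta)$-model of $\Sigma_{i,k+1}$, where $i$ is now the hidden label. Write $u_i=u_{\Sigma_{i,k+1}}$. Lemma 6.7 gives $\|u-u_i\|\le\varepsilon/2$.

**Step 3: the solution reveals the hidden label.** Test the equations for $u_1-g$ and $u_2-g$ with the unit vector $2\sin\pi x_1\sin\pi x_2$. This gives
$$\|u_1-u_2\|\ge\frac{32}{\pi^4}\,\frac{\sigma_{k+1}^+-\sigma_{k+1}^-}{\sigma_{k+1}^++\sigma_{k+1}^-}=\frac{32}{\pi^4\cosh(2^{k+2}\vartheta)}\ge\frac{32}{\pi^4}\sqrt\varepsilon>3\varepsilon .$$
Here we used $2^{k+2}\vartheta\le\frac12\log(1/\varepsilon)$ and $\varepsilon\le1/100$. If $\|\hat u-u\|\le\varepsilon$, then the nearer of $u_1,u_2$ to $\hat u$ identifies the hidden label.

**Step 4: observations reduce to reading labels.** Every pixel contains an inclusion. An observation of the first kind is therefore determined by the surrounding $5\times5$ pixels, hence by at most $25$ labels.

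For an observation of the second kind, draw a uniform pixel and read its type. Accept it with probability proportional to the area or length of the requested set in it, and then sample within the pixel. The acceptance probability can be taken to be at least $c\theta$, so this needs at most $C/\theta$ reads in expectation.

A method with at most $m$ expected observations on each problem thus identifies the hidden label with at most $Cm/\theta$ expected reads. By Lemma 6.5,
$$m\ge c\theta\,(q/2)^k\ge(\log P)^{k/9-C}\ge(\log P)^{\Lambda/14},$$
provided that $\Lambda_0$ is large enough. ∎

## 7. Summary

For homogeneous jump conditions and regular data, an elliptic interface problem can be solved without resolving its interface. At fixed dimension, contrast and accuracy, the cost is polynomial in the logarithm of the interface area. For planar problems in the range (3), the optimal degree has order $\log K+\log\log(1/\varepsilon)$, and no sampling-based PINN can improve this order.

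The bounds are asymptotic, and we make no claim of practical efficiency. We have not shown that a network trained on a physics-informed loss attains the upper bound. That question remains open, as do the exact constant in the exponent and the case of inhomogeneous jump conditions.
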